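# When Does the Value of Data Follow the Marčenko–Pastur Formula? A Classification of Covariate Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Colla Rizzi (2025) gives a formula for the limiting value of a dataset in a linear model with Gaussian coefficients, i.i.d. covariates and exactly recorded outcomes, when only some covariates are observed. Its derivation treats the omitted covariates as Gaussian noise. We study the true Bayesian value in this model for every covariate law with finite variance. The formula holds at every ratio of observations to covariates if and only if some finite power of the law is not carried by a set of Hausdorff dimension zero. For every discrete law, it holds while observations do not outnumber all the covariates, observed or omitted. Once the ratio exceeds one, the value jumps to that of knowing the coefficients. Gaussian recording error above an explicit, exponentially small level restores ridge optimality for every law, and with it the formula when the error vanishes in the limit.

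## 1 Introduction

Arguments about data and market power turn on how the value of a dataset grows with its size. Colla Rizzi (2025) offers a tractable answer. An outcome of variance $\sigma^2$ is linear in $Z$ covariates, and a firm sees a fraction $S$ of them on $nZ$ individuals. His main result, Theorem 3, states that the value of the data converges to

$$V(n,S)=\frac{\sigma^2}{2}(n+1)\left(1-\sqrt{1-\frac{4nS}{(n+1)^2}}\right).\tag{1}$$

The model fixes only the mean and variance of a covariate. The proof takes the covariates to be Gaussian and replaces the omitted ones with Gaussian noise of known variance. This computes the value of the data to a firm that runs ridge regression. It leaves open whether a Bayesian firm can do better, in particular with the binary and count variables that firms commonly hold.

We keep the Gaussian prior and i.i.d. covariates, assume no moment beyond the second, and obtain three findings.

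1. **A necessary and sufficient condition.** With exact outcomes, (1) is the Bayesian value for every $n$ if and only if the covariate law is *thick* (Definition 2). Every law with a nonzero absolutely continuous part is thick.

2. **A jump for discrete covariates.** With exact outcomes and any discrete law, (1) is correct when there are at most $Z$ observations. For $n>1$ the limit is $\sigma^2S$, which is strictly larger.

3. **The role of precision.** Ridge regression is asymptotically optimal for every law if outcomes carry Gaussian error of size at least $e^{-\kappa Z}$, with $\kappa$ below $1-S$ times the entropy of a covariate. For laws on an arithmetic progression, the jump survives error of size $e^{-\omega Z\log Z}$ when $\omega\to\infty$.

Section 2 reviews earlier work. Section 3 gives the model and the main theorem. Section 4 extends it to correlated coefficients and recording error. Section 5 draws economic consequences, and Section 6 states what remains open. The proofs are in the Appendix.

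## 2 Relevant Literature

**The Value of Data.** The model and formula (1) are due to Colla Rizzi (2025). The abstract of a later version (Rizzi, 2026) separates training covariates from prediction covariates; we have not seen its full text.

**Bayesian Statistics and Random Matrix Theory.** The risk of ridge regression is known in great generality (Dobriban and Wager, 2018), including with omitted covariates (Hastie et al., 2022). Han and Shen (2022) prove universality for specified estimators. These results do not bound the performance of all estimators. Dicker (2016), Reeves and Pfister (2019) and Barbier et al. (2019) do bound all estimators, with noise drawn from a fixed channel. Here the noise is built from the unknown coefficients, which is why universality can fail. We know of no earlier characterization of the laws for which it does.

**Random Projections.** Typical projections of a high-dimensional vector are nearly Gaussian (Sudakov, 1978; Diaconis and Freedman, 1984). Lemma 1 adapts the second-moment approach of von Weizsäcker (1997) and Reeves (2016), and the energy method of Kaufman (1968).

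**Recovery from Exact Measurements.** Nguyen and Stern (1999) recover hidden binary vectors from subset sums, and we borrow their use of orthogonal integer vectors. Gamarnik et al. (2019) exploit exact outcomes when the *coefficients* are discrete. Odlyzko (1988) and Kahn et al. (1995) show that the span of random sign vectors typically contains no new sign vectors. Lemma 6 is an approximate analogue for all discrete laws. It uses Pólya's (1923) characterization of the Gaussian, in the spirit of independent component analysis (Comon, 1994). It also uses the division into compressible and spread vectors (Rudelson and Vershynin, 2008) and random rounding (Livshyts, 2021).

## 3 A Model of Prediction

### 3.1 Setup

**Data-Generating Process.** Fix a law $\mu$ on $\mathbb R$ with mean 0 and variance 1. Each individual has covariates $z=\xi/\sqrt Z$, where $\xi\in\mathbb R^Z$ has i.i.d. entries with law $\mu$. Individuals are independent, and each has outcome $z'\beta$.

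The vector $\beta\sim\mathcal N(0,\Lambda)$ is common to all individuals and independent of the covariates. The eigenvalues of $\Lambda$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.

**Data.** The firm observes the first $K$ covariates, $x$, and misses the other $M=Z-K$, denoted $u$. Write $\beta=(\beta_x,\beta_u)$, and let $\Lambda_x,\Lambda_u$ be the diagonal blocks of $\Lambda$. Stack $N$ training individuals in the $N\times Z$ matrix $A=[X\ U]$. The dataset is $D=(X,y)$, where

$$y=X\beta_x+U\beta_u+\epsilon w.$$

Here $w\sim\mathcal N(0,I_N)$ is independent recording error, and $\epsilon=\epsilon_Z\in[0,1]$. The firm knows $\mu$, $\Lambda$ and $\epsilon$.

Throughout, $Z\to\infty$, $K/Z\to S\in(0,1)$ and $N/Z\to n\in(0,\infty)$. The *benchmark* is the original model, with $\Lambda=\sigma^2I$ and $\epsilon=0$.

**Prediction Problem.** The firm predicts a new individual's outcome from $x$ under quadratic loss. The optimal prediction is $x'm$, where $m=\mathbb E[\beta_x\mid D]$.

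**Definition 1 (Value of Information).** *The value of $D$ is the reduction in expected loss, given $D$, relative to predicting zero:* $\mathrm{VoI}(D)=|m|^2/Z$.

Since $|\beta_x|^2/Z$ concentrates,

$$\mathrm{VoI}(D)=\frac{\operatorname{tr}\Lambda_x}{Z}-\frac{\mathbb E\big[|m-\beta_x|^2\mid D\big]}{Z}+o_{L^1}(1).\tag{2}$$

### 3.2 The Value of Data

**Definition 2.** *The law $\mu$ is **thin** if, for every $k$, the product $\mu^{\otimes k}$ is carried by a Borel set of Hausdorff dimension zero. Otherwise it is **thick**.*

Discrete laws, meaning those carried by a countable set, are thin. Laws with a nonzero absolutely continuous part are thick, as is the Cantor law.

**Theorem 1 (Asymptotic Value of Information).** *In the benchmark:*

1. *If $\mu$ is thick, or if $N\le Z$, then $\mathrm{VoI}(D)\to V(n,S)$ in $L^1$.*
2. *If $\mu$ is discrete and $n>1$, then $\mathrm{VoI}(D)\to\sigma^2S$ in $L^1$.*
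3. *If $\mu$ is thin, then $\liminf_Z\mathbb E\,\mathrm{VoI}(D)>V(n,S)$ for all sufficiently large $n$.*

*Hence (1) holds for every $n$ if and only if $\mu$ is thick.*

The reason for the jump is geometric. When $N>Z$, the vector $y$ lies in the column space of $A$, a proper subspace of $\mathbb R^N$. With discrete covariates there are only countably many candidate subspaces, and $y$ identifies the right one. Inside that subspace, the only vectors that resemble a column of covariates are close to true columns, up to sign. The firm can therefore remove the omitted covariates from $y$.

## 4 Ridge Regression

Let $s=\operatorname{tr}\Lambda_u/Z+\epsilon^2$, and define the ridge estimator $t$ by

$$C=(\Lambda_x^{-1}+X'X/s)^{-1},\qquad t=CX'y/s.$$

The residual $e=U\beta_u+\epsilon w$ satisfies $\mathbb E[e\mid X,\beta]=0$ and $\mathbb E[ee'\mid X]=sI$. Therefore, for every $\mu$,

$$\mathbb E\big[|t-\beta_x|^2\mid X\big]=\operatorname{tr}C.\tag{3}$$

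### 4.1 When Ridge Regression Is Optimal

Let $H(\mu)=\mathbb E[-\log\mu(\{\xi_1\})]$ be the Shannon entropy of a covariate. It is infinite if $\mu$ is not discrete.

**Theorem 2.** *Suppose that one of the following holds:*

- *(a) $\mu$ is thick;*
- *(b) $N\le Z$;*
- *(c) $\epsilon>0$ and $\limsup Z^{-1}\log(1/\epsilon)<(1-S)H(\mu)$.*

*Then $\mathbb E|m-t|^2=o(Z)$, and $\mathrm{VoI}(D)-\operatorname{tr}(\Lambda_x-C)/Z\to0$ in $L^1$. If also $\Lambda=\sigma^2I$ and $\epsilon\to0$, the limit is $V(n,S)$.*

For fair binary covariates, an error of size $2^{-0.99M}$ already satisfies (c).

### 4.2 When It Is Not

**Theorem 3.** *Let $n>1$. Suppose that either*

- *(a) $\mu$ is discrete and $\epsilon=0$; or*
- *(b) $\mu$ is carried by an arithmetic progression and $\epsilon=e^{-\omega Z\log Z}$ with $\omega\to\infty$.*

*Then $\mathbb E|m-\beta_x|^2=o(Z)$, and $\mathrm{VoI}(D)-\operatorname{tr}\Lambda_x/Z\to0$ in $L^1$.*

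*For any thin $\mu$ with $\epsilon=0$ and any $\eta>0$, there is $n_0$ such that $\limsup_Z\mathbb E|m-\beta_x|^2/Z\le\eta/n$ for all $n\ge n_0$.*

Both theorems cover correlated covariates of the form $Rz$, where $R$ is known and block lower triangular, with singular values bounded above and away from zero. Such a change only replaces $\beta$ with $R'\beta$.

## 5 Applications

Consider the benchmark with $\sigma=1$. Then $v=V(n,S)$ is the smaller root of

$$v^2-(n+1)v+nS=0.\tag{4}$$

### 5.1 Returns to Scale and Scope

With discrete covariates, the limiting value jumps at $n=1$ from $1-\sqrt{1-S}$ to $S$. The jump multiplies it by $1+\sqrt{1-S}$. Past this point the value is constant in $n$ and linear in $S$. Diminishing returns to observations thus fail at the threshold, and economies of scope disappear beyond it.

### 5.2 Data Sharing

**Corollary 1.** *Two firms hold independent benchmark samples on the same covariates, each with $1/2<n<1-S/2$. In the limit, the pooled sample is worth more than the sum of the two if $\mu$ is discrete, and less if $\mu$ is thick.*

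*Proof.* The polynomial in (4) is negative at $S/2$ exactly when $n<1-S/2$. Hence $2V(n,S)<S$, and $S$ is the pooled value in the discrete case.

Equation (4) also gives $v/n=(S-v)/(1-v)$. This ratio falls as $v$ rises, and $v$ rises with $n$. Hence $V(2n,S)<2V(n,S)$. □

## 6 Conclusion

Formula (1) is the true Bayesian value for all thick laws. It is also the value for every law when recording error vanishes slowly enough. For exactly recorded discrete data it is correct up to $N=Z$ and fails for every $n>1$. The failure requires extreme precision, and we do not claim an efficient algorithm that exploits it.

Three cases remain unresolved:

- For thin laws that are not discrete, we prove failure at large $n$ but do not find the limit for $n>1$.
- For thin laws, we do not treat the window $0<N-Z=o(Z)$.
- For laws on a progression, our bounds on the critical $\log(1/\epsilon)$ differ by about a factor $\log Z$ when the entropy is held fixed.

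## Appendix

We write "w.h.p." for "with probability tending to one".

### A.1 Results Used

Let $\Xi$ be an $N\times Z$ matrix with i.i.d. entries of law $\mu$. Let $\mathrm{sv}_1\le\mathrm{sv}_2\le\cdots$ denote singular values.

**(F1)** The spectral distribution of $\Xi'\Xi/N$ converges weakly, almost surely, to the Marčenko–Pastur law with mean one (Bai and Silverstein, 2010, Theorem 3.6). If $Z/N\to\gamma$, its transform $f(\lambda)=\int(x+\lambda)^{-1}dF(x)$ satisfies $1/f=\lambda+1/(1+\gamma f)$.

**(F2)** If $n>1$, then $\mathrm{sv}_1(\Xi)/\sqrt N\to1-n^{-1/2}$ almost surely (Tikhomirov, 2015).

**(F3)** If $N=Z$, there are $b,c_0>0$ and $\gamma_0\in(0,1)$ such that w.h.p. $\mathrm{sv}_1(\Xi/\sqrt Z)\ge Z^{-b}$ and $\mathrm{sv}_{j+1}(\Xi/\sqrt Z)\ge c_0j/Z$ for all $Z^{1-\gamma_0}\le j<Z$. These bounds are due to Tao and Vu; see Bordenave and Chafaï (2012, Section 4).

**(F4)** Let $Q(Y,\lambda)=\sup_x\mathbb P(x\le Y\le x+\lambda)$. For independent $Y_j$ and $0<\lambda_0\le\lambda$,

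$$Q\Big(\sum_jY_j,\lambda\Big)\le c\,\frac{\lambda}{\lambda_0}\Big(\sum_j\big(1-Q(Y_j,\lambda_0)\big)\Big)^{-1/2},$$

where $c$ is absolute (Rogozin, 1961).

We also use that the variables $(\xi'h)^2$ are uniformly integrable over unit vectors $h$ of all dimensions. To see this, split each $\xi_j$ into a centered bounded part and a part of small variance. The first sum has bounded fourth moment, and the second is small in $L^2$.

### A.2 Proof of Theorem 2

Let $P_b$ be the law of one residual $u'b+\epsilon w_1$. Let $d(b)$ be its total variation distance from $G=\mathcal N(0,s)$.

**Lemma 1.** *Under (a) or (c), $d(\beta_u)\to0$ in probability.*

*Proof.* Let $\xi,\tilde\xi\in\mathbb R^M$ be independent with law $\mu^{\otimes M}$, and put $q(h)=h'\Lambda_uh/Z$. We first find $c>0$ and sets $T\subset\mathbb R^M$ with $\mathbb P(\xi\in T)\to1$ and

$$\mathbb E\Big[\big(q(\xi-\tilde\xi)+2\epsilon^2\big)^{-1/2};\ \xi\in T,\ |\xi-\tilde\xi|^2\le cM\Big]\to0.\tag{5}$$

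*Case (a).* For a probability measure $\nu$ and $a>0$, the set where $\sup_r\nu(B(x,r))/r^a=\infty$ has zero $a$-dimensional Hausdorff measure (Falconer, 2003, Proposition 4.9). Intersecting these sets over $a$ gives a set of dimension zero. Thickness therefore yields $k,a,L$ and a set $F$ with $\mu^{\otimes k}(F)>0$, such that $\mu^{\otimes k}(B(x,r))\le Lr^a$ for all $x\in F$ and $r>0$.

Divide $\xi$ into blocks of length $k$. Let $T$ require that at least $\ell=\lceil3/a\rceil$ blocks lie in $F$. For $\xi\in T$ and $r\le1$,

$$\mathbb P(|\xi-\tilde\xi|\le r\mid\xi)\le L^\ell r^3.$$

Thus $\mathbb E[|\xi-\tilde\xi|^{-2};\xi\in T]$ is bounded. Since $\mathbb E(\xi_1-\tilde\xi_1)^2=2$, the event $|\xi-\tilde\xi|^2\le M$ has exponentially small probability. Cauchy–Schwarz gives (5) with $c=1$.

*Case (c).* Choose $h_0<H(\mu)$ with $\limsup Z^{-1}\log(1/\epsilon)<(1-S)h_0$. Put

$$f_\tau(x)=-\log\mathbb E\,e^{-\tau(x-\xi_1)^2}.$$

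As $\tau\uparrow\infty$, monotone convergence gives $\mathbb Ef_\tau(\xi_1)\uparrow H(\mu)$. Fix $\tau,\eta>0$ with $\mathbb Ef_\tau(\xi_1)>h_0+\eta$. Let $T=\{\sum_jf_\tau(\xi_j)\ge(h_0+\eta)M\}$ and $c=\eta/\tau$. For $\xi\in T$, Markov's inequality gives

$$\mathbb P(|\xi-\tilde\xi|^2\le cM\mid\xi)\le e^{\tau cM-\sum_jf_\tau(\xi_j)}\le e^{-h_0M}.$$

The left side of (5) is then at most $e^{-h_0M}/\epsilon\to0$.

*Conclusion.* Let $\nu_b\le P_b$ be the law of the residual restricted to $\{\xi\in T\}$, with Fourier transform $\hat\nu_b$. Integrating first over $\beta_u$,

$$\begin{aligned}\frac1{\sqrt{2\pi}}\,\mathbb E\!\int\big|\hat\nu_{\beta_u}(\tau)-e^{-s\tau^2/2}\big|^2d\tau={}&\mathbb E\big[(q(\xi-\tilde\xi)+2\epsilon^2)^{-1/2};\ \xi,\tilde\xi\in T\big]\\&-2\,\mathbb E\big[(q(\xi)+\epsilon^2+s)^{-1/2};\ \xi\in T\big]+(2s)^{-1/2}.\end{aligned}$$

In probability, $q(\xi)+\epsilon^2-s\to0$ and $q(\xi-\tilde\xi)+2\epsilon^2-2s\to0$. Indeed, the diagonal terms obey the weak law of large numbers, and the off-diagonal terms have variance $O(1/Z)$. Outside the region covered by (5) the integrands are bounded, so the right side tends to zero.

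By Plancherel, $\nu_{\beta_u}$ has a density $p$ with $\mathbb E\|p-\phi_s\|_2^2\to0$, where $\phi_s$ is the density of $G$. Finally, for every $R>0$,

$$d(\beta_u)\le\int(\phi_s-p)_+\le\sqrt{2R}\,\|p-\phi_s\|_2+G([-R,R]^c).$$

Since $s$ is bounded, the lemma follows. □

**Lemma 2.** *For each $\eta>0$ there are $\alpha,c>0$, depending only on $\eta,n,\lambda_+$, with the following property. For all large $Z$, every noise level $\epsilon\ge0$ and every estimator $\hat\beta(X,y)$,*

$$\mathbb P\big(|\hat\beta-\beta_x|^2\le\operatorname{tr}C-\eta Z,\ d(\beta_u)\le\alpha\big)\le e^{-cZ}.$$

*Proof.* Let $Y\in\mathbb R^K$ be Gaussian with any mean and covariance $\Gamma\preceq\lambda_+I$. For $\tau>0$,

$$\mathbb Ee^{-\tau|Y|^2}\le\det(I+2\tau\Gamma)^{-1/2}\le e^{-\tau\operatorname{tr}\Gamma+\tau^2\lambda_+^2Z}.$$

Optimizing Markov's inequality gives

$$\mathbb P\big(|Y|^2\le\operatorname{tr}\Gamma-\eta Z/2\big)\le e^{-\eta^2Z/(16\lambda_+^2)}.\tag{6}$$

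Condition on $(X,\beta)$ with $d(\beta_u)\le\alpha$, and set $b=\beta_u$. Write $P_b=(P_b\wedge G)+R_b$, where $R_b\le P_b$ has mass $d(b)$. Expand $P_b^{\otimes N}$ according to the set $B$ of rows that use $R_b$.

The terms with $|B|>2\alpha N$ have total mass at most $e^{-2\alpha^2N}$, by Hoeffding's inequality. Each other term is at most $P_b^{\otimes B}\otimes G^{\otimes B^c}$. The probability in the lemma is therefore at most

$$e^{-2\alpha^2N}+\sum_{|B|\le2\alpha N}\mathbb Q_B\big(|\hat\beta-\beta_x|^2\le\operatorname{tr}C-\eta Z\big).$$

Here $\mathbb Q_B$ is the model in which the residuals outside $B$ are replaced by independent draws from $G$.

Under $\mathbb Q_B$, the pair $(\beta,y)$ is jointly Gaussian given $(X,U_B)$. The covariance of $\beta_x$ given the outcomes outside $B$ lies between $C$ and $\Lambda_x$. Each further outcome lowers its trace by at most $\lambda_+$. The posterior covariance $\Gamma$ thus satisfies $\operatorname{tr}\Gamma\ge\operatorname{tr}C-2\alpha N\lambda_+$.

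Choose $\alpha$ so small that $2\alpha N\lambda_+\le\eta Z/2$ and the number of sets $B$ is at most $e^{\eta^2Z/(32\lambda_+^2)}$. Then apply (6) to each term. □

**Lemma 3.** *Under (a), (b) or (c), for every $\eta>0$, w.h.p. $|m-\beta_x|^2\ge\operatorname{tr}C-\eta Z$.*

*Proof.* Under (a) or (c), combine Lemmas 1 and 2. Now assume (b). Take $\alpha,c$ from Lemma 2 and a small $\rho\in(0,c)$. We compare the model with a noisier one.

With $\Phi^+$ denoting the pseudoinverse, put

$$\Phi=A\Lambda^{1/2},\qquad\Delta=\delta^2\Phi^+(\Phi^+)',\qquad J=\det(I+\Delta)^{1/2}.$$

Complete $A$ to a square matrix. By eigenvalue interlacing and (F3), w.h.p. $A$ has rank $N$ and

$$2\log J\le o(Z)+Z\int_0^1\log\Big(1+\frac{\delta^2}{\lambda_-c_0^2x^2}\Big)dx.$$

Fix $\delta\in(0,1]$ so small that the event $\mathcal A=\{\operatorname{rank}A=N,\ J\le e^{\rho Z}\}$ holds w.h.p.

Under a law $\mathbb P_\delta$, let $\theta,\tilde w,w$ be standard Gaussian vectors, independent of each other and of $A$. Set

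$$\beta=\Lambda^{1/2}\theta,\qquad\tilde\theta=\theta+\delta\Phi^+\tilde w,\qquad y=\Phi\tilde\theta+\epsilon w.$$

On $\mathcal A$, this is our model with noise level $\sqrt{\epsilon^2+\delta^2}$. Write $d_\delta$ and $C_\delta\succeq C$ for the corresponding quantities.

Given $A$, we have $\tilde\theta\sim\mathcal N(0,I+\Delta)$. Define $\tilde{\mathbb P}$ by changing this law to $\mathcal N(0,I)$, keeping the law of $A$ and the conditional law of $(\theta,y)$ given $(A,\tilde\theta)$. Then $d\tilde{\mathbb P}/d\mathbb P_\delta\le J$. Under $\tilde{\mathbb P}$, the triple $(A,\tilde\beta,y)$ with $\tilde\beta=\Lambda^{1/2}\tilde\theta$ follows the original model.

Let $\Omega=\Delta(I+\Delta)^{-1}$. Under $\tilde{\mathbb P}$ and given $A$, both $\theta$ and $\theta-\tilde\theta$ are centered Gaussian. Their covariances are $(I-\Omega)^2+\Omega\preceq I$ and $\Omega^2+\Omega\preceq2I$. The trace of the second is at most $4\log J$. Hence, w.h.p.,

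$$\max_j|\beta_j|\le\log Z,\qquad|\beta-\tilde\beta|^2\le5\lambda_+\rho Z,\qquad\big||\beta_u|^2-\operatorname{tr}\Lambda_u\big|\le c_1\sqrt\rho\,Z.$$

For such $\beta_u$, Lindeberg's theorem applies to $u'\beta_u$. Adding Gaussian noise of variance at least $\delta^2$ turns weak convergence into convergence in total variation, by Scheffé's lemma. Comparing the two Gaussian variances then gives $d_\delta(\beta_u)\le c_2\sqrt\rho+o(1)$. The constants $c_1,c_2$ do not depend on $\rho$ or $\delta$, because $s$ is bounded below.

Take $\rho$ with $c_2\sqrt\rho<\alpha$. Apply Lemma 2 under $\mathbb P_\delta$ to the function $m(X,y)$ of the original model:

$$\tilde{\mathbb P}\big(|m-\beta_x|^2\le\operatorname{tr}C-\eta Z\big)\le e^{(\rho-c)Z}+o(1)\to0.$$

Since $\operatorname{tr}C\le\lambda_+Z$, the triangle inequality gives, w.h.p.,

$$|m-\tilde\beta_x|^2\ge\operatorname{tr}C-\big(\eta+2\lambda_+\sqrt{5\rho}\big)Z.$$

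Both $\eta$ and $\rho$ can be arbitrarily small. □

*Proof of Theorem 2.* Let $Y=(|m-\beta_x|^2-\operatorname{tr}C)/Z\ge-\lambda_+$. By Lemma 3, its negative part tends to zero in $L^1$. By (3) and orthogonality, $\mathbb EY=-\mathbb E|m-t|^2/Z\le0$. Thus $\mathbb E|Y|\to0$ and $\mathbb E|m-t|^2=o(Z)$. Equation (2) gives the value.

For the last claim, scale to $\sigma=1$. By (F1), $\operatorname{tr}C/Z$ converges to a number $\varrho\in(0,S)$ with

$$\frac S\varrho=1+\frac{n}{1-S+\varrho}.$$

Then $v=S-\varrho$ solves (4). It is the smaller root, since $v<1$ and the polynomial is negative at 1. □

### A.3 What Exact Outcomes Reveal

**Lemma 4.** *Let $n>1$. There is a statistic $\mathcal T(A)$ that a randomized rule recovers from $D$ w.h.p., as follows.*

1. *If $\mu$ is thin and $\epsilon=0$, one can take $\mathcal T(A)=\operatorname{col}A$, the column space.*
2. *Under Theorem 3(b), $\mathcal T(A)$ determines a subspace that contains $\operatorname{col}A$ and has dimension at most $Z+o(Z)$ w.h.p.*

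*Proof of 1.* Let $\mathcal E$ be a set of dimension zero carrying the law of $A$. Fix $A$ of full column rank. For full-rank $\bar A\in\mathcal E$, let $\Pi(\bar A)$ be the projection onto $(\operatorname{col}\bar A)^\perp$.

The map $\bar A\mapsto\Pi(\bar A)A$ is locally Lipschitz. Hence the nonzero rows of all these matrices, normalized to unit length, form a set $\mathcal R$ of dimension zero.

Cover $\mathcal R$ by balls with unit centers $a_l$ and radii $r_l$, with $\sum_l r_l$ arbitrarily small. A vector $\beta$ with $|\beta|\le k$ that is orthogonal to some member of $\mathcal R$ lies in a slab $|a_l'\beta|\le kr_l$. Such vectors therefore form a Lebesgue null set.

For every other $\beta$, the relation $A\beta\in\operatorname{col}\bar A$ forces $\Pi(\bar A)A=0$, and hence $\operatorname{col}\bar A=\operatorname{col}A$. Now draw $\bar A$ from the posterior of $A$ given $D$. Almost surely $\bar A\in\mathcal E$ and $y\in\operatorname{col}\bar A$. Both matrices have full rank w.h.p. by (F2).

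*Proof of 2.* Write $\sqrt ZA=a\mathbf 1\mathbf 1'+bI_0$, where $b>0$ and $I_0$ is an integer matrix. Put $R=\lceil Z^{\sqrt\omega}\rceil$ and

$$\mathcal P=\{p\in\mathbb Z^N:\|p\|_\infty\le R,\ \mathbf 1'p=0\},\qquad\mathcal T=\{p\in\mathcal P:A'p=0\}.$$

The firm's guess is $\{p\in\mathcal P:|p'y|\le\sqrt\epsilon\}$.

W.h.p., all $p\in\mathcal T$ satisfy $|p'y|\le\epsilon R\|w\|_1\le\sqrt\epsilon$. For $p\in\mathcal P\setminus\mathcal T$, the variable $p'y$ is Gaussian given $A$, with variance at least $\lambda_-b^2/Z$. The probability that any such $p$ is included is $O\big((2R+1)^N\sqrt{\epsilon Z}\big)\to0$.

Let $k=\dim\mathcal T^\perp$. There is a set of $k$ coordinates that supports no nonzero vector of $\operatorname{span}\mathcal T$. The map $p\mapsto(\mathbf 1'p,I_0'p)$ is then injective on vectors supported there with entries in $\{0,\dots,R\}$.

By Chebyshev's inequality, w.h.p. all entries of $I_0$ have modulus at most $Z^2$. Hence $(R+1)^k\le(2NRZ^2+1)^{Z+1}$, which gives $k\le Z+o(Z)$. The required subspace is $\mathcal T^\perp$. □

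### A.4 Identifying the Columns

Let $e_j$ denote the coordinate vectors. A *test function* is a bounded 1-Lipschitz function on $\mathbb R$. The next lemma is a stable form of Pólya's theorem.

**Lemma 5.** *Let $\mu$ be non-Gaussian, $L\ge1$ and $\eta>0$. There are $\alpha>0$ and a finite set $\Psi$ of test functions with the following property in every dimension. If $|g|\le L$ and $|\mathbb E\psi(\xi'g)-\mathbb E\psi(\xi_1)|\le\alpha$ for all $\psi\in\Psi$, then $|g\mp e_j|\le\eta$ for some $j$ and some sign with $\pm\xi_1\sim\mu$.*

*Proof.* Suppose not. A countable convergence-determining family of test functions then gives a sequence of vectors $g$ that violate the conclusion and satisfy $\xi'g\Rightarrow\mu$.

Near zero, write the characteristic function of $\mu$ as $\exp(-\tau^2/2+\tau^2\chi(\tau))$, with $\chi$ continuous and $\chi(0)=0$. Taking logarithms, for all small $\tau\ne0$,

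$$\frac{1-|g|^2}2+\sum_jg_j^2\chi(g_j\tau)\to\chi(\tau).$$

Since $\tau$ can be arbitrarily small, $|g|\to1$.

Suppose $\max_j|g_j|\le a<1$ along a subsequence. Then $\bar\chi(\tau)=\max_{|x|\le\tau}|\chi(x)|$ satisfies $\bar\chi(\tau)\le\bar\chi(a\tau)$. By iteration, $\chi$ vanishes near zero. So $\mu$ has Gaussian moments and is Gaussian, which is excluded.

Hence $\max_j|g_j|\to1$. Along a subsequence with a fixed sign, $|g\mp e_j|\to0$, and the limit law gives $\pm\xi_1\sim\mu$. This is a contradiction. □

**Lemma 6.** *Let $n>1$. Let $\Xi\in\mathbb R^{N\times Z}$ and $v\in\mathbb R^N$ each have i.i.d. entries of law $\mu$. Assume that $v$ is independent of the first $K$ columns of $\Xi$. Write $g_x$ for the first $K$ entries of $g$, and fix $\eta>0$. The following hold uniformly over such joint laws.*

1. *If $\mu$ is discrete, there is $r>0$ such that w.h.p. every $g$ with $|\Xi g-v|\le r\sqrt N$ has $|g_x|\le\eta$.*
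2. *If $\mu$ is thin and $n\ge n_0(\mu,\eta)$, then w.h.p. every $g$ with $\Xi g=v$ has $|g_x|\le\eta/\sqrt n$.*

*Proof.* Each event used below concerns either $\Xi$ alone, or $v$ together with the first $K$ columns. This gives the uniformity.

Take $r\le1$. By (F2), w.h.p. every $g$ in question has $|g|\le L:=\max\{6,\,3/(1-n^{-1/2})\}$. Note that $L=6$ for $n\ge4$. Let $\Xi_i$ denote row $i$.

*Step 1: uniform laws of large numbers.* For a test function $\psi$, put

$$\operatorname{dev}_\psi(g)=\frac1N\sum_i\psi(\Xi_ig)-\mathbb E\psi(\xi'g).$$

Let $\zeta=N^{-1/2}\sum_i\varepsilon_i\Xi_i'$, with independent fair signs $\varepsilon_i$. For fixed $g_0$ and a bounded set $\mathcal G$, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\mathbb E\sup_{h\in\mathcal G}|\operatorname{dev}_\psi(g_0+h)|\le\frac{4\,\mathbb E\sup_{h\in\mathcal G}|\zeta'h|+\|\psi\|_\infty}{\sqrt N}.$$

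By the bounded differences inequality, the supremum exceeds its mean by any fixed amount with probability exponentially small in $N$.

Apply this to balls on a finite grid of radii, using $\mathbb E|\zeta|\le\sqrt Z$, and take a union bound over $g_0$. W.h.p.,

$$|\operatorname{dev}_\psi(g_0+h)|\le\frac{4|h|}{\sqrt n}+o(1)\quad\text{for all }g_0\in\{0,\pm e_1,\dots,\pm e_Z\},\ |h|\le L+1.\tag{7}$$

Next let $\mathcal G_\kappa=\{g:|g|\le L,\ \|g\|_1\le2\kappa\sqrt Z\}$. Splitting the entries of $\zeta$ at a level $b$ gives

$$\mathbb E\sup_{g\in\mathcal G_\kappa}|\zeta'g|\le\sqrt Z\Big(2\kappa b+L\,\mathbb E[\zeta_1^2;|\zeta_1|>b]^{1/2}\Big).$$

The variables $\zeta_1^2$ are uniformly integrable. So for any $\alpha>0$ and small enough $\kappa$, w.h.p.

$$\sup_{g\in\mathcal G_\kappa}|\operatorname{dev}_\psi(g)|\le\alpha/2.\tag{8}$$

Finally, the law of large numbers for $v$ shows that w.h.p. every $g$ with $|\Xi g-v|\le r\sqrt N$ satisfies

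$$|\mathbb E\psi(\xi'g)-\mathbb E\psi(\xi_1)|\le|\operatorname{dev}_\psi(g)|+r+o(1).\tag{9}$$

*Step 2: $v$ is not close to an observed column.* Let $\psi_*(x)=\min(1,|x|)$ and $c_*=\min_\pm\mathbb E\psi_*(\xi_1\pm\xi_2)>0$. By Hoeffding's inequality, w.h.p.

$$\frac1N\sum_i\psi_*(v_i\mp\Xi_{ij})\ge c_*/2$$

for all $j\le K$ and both signs.

Suppose $g=\pm e_j+h$ and $|\Xi g-v|\le r\sqrt N$. By subadditivity of $\psi_*$ and (7), the same average is at most $r+5|h|+o(1)$. If $r+5|h|\le c_*/4$, it follows that $j>K$, and so $|g_x|\le|h|$.

*Step 3: discrete laws.* We may assume $5\eta\le c_*/8$. Take $\Psi,\alpha$ from Lemma 5, and choose $\kappa$ so that (8) holds for all $\psi\in\Psi$. We claim that, for small $r$, w.h.p. every $g$ in question lies in $\mathcal G_\kappa$. Taking also $r<\min(\alpha/4,c_*/8)$, part 1 then follows from (8), (9), Lemma 5 and Step 2.

To prove the claim, fix $\theta>0$ with $(1-2\theta)n>1$, and a finite set $F$ with $\mu(F)>1-\theta$. W.h.p., at least $(1-\theta)N$ entries of $v$ lie in $F$, and $\|\Xi\|_F^2\le4NZ$.

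Suppose $\|g\|_1>2\kappa\sqrt Z$ and $r\le\kappa$. Round the coordinates of $g$, independently and without bias, to adjacent multiples of $r/\sqrt Z$. The rounded vector $\hat g$ satisfies

$$\mathbb E|\Xi(\hat g-g)|^2\le\frac{r^2\|\Xi\|_F^2}{4Z}\le r^2N.$$

Hence some grid point has $|\hat g|\le L+1$, $\|\hat g\|_1\ge\kappa\sqrt Z$ and $|\Xi\hat g-v|\le2r\sqrt N$. At least $(1-2\theta)N$ of the numbers $\Xi_i\hat g$ then lie within $2r/\sqrt\theta$ of $F$.

Now fix a grid point with these two norm bounds. By Cauchy–Schwarz, at least $\kappa^2Z/(4(L+1)^2)$ of its entries have modulus at least $\kappa/(2\sqrt Z)$. Choose $a>0$ with $Q(\xi_1,a)\le1-a$, and apply (F4) with $\lambda_0=a\kappa/(2\sqrt Z)$. For large $Z$,

$$\mathbb P\big(\operatorname{dist}(\Xi_i\hat g,F)\le2r/\sqrt\theta\big)\le c_3r,$$

where $c_3$ does not depend on $r$ or $Z$.

A volume comparison shows that there are at most $(5(L+2)/r)^Z$ grid points in the ball. The probability that any of them has the property above is at most

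$$\big(5(L+2)/r\big)^Z\,2^N(c_3r)^{(1-2\theta)N}.$$

This tends to zero for small $r$, because $(1-2\theta)n>1$. The claim follows.

*Step 4: thin laws.* Here $r=0$, and $\mu$ is singular, hence non-Gaussian. Let $\tau_0>0$ be small. By (7) with $g_0=0$, (9), Lemma 5 and Step 2, for large $n$, w.h.p.

$$g=\pm e_j+h,\qquad|h|\le\tau_0,\qquad j>K,\qquad\pm\xi_1\sim\mu.$$

Put $a=\pm h_j$. For a test function with three bounded derivatives, Taylor's formula gives

$$\mathbb E\psi(\xi'g)-\mathbb E\psi(\xi_1)=a\,\mathbb E[\xi_1\psi'(\xi_1)]+\frac{|h|^2}2\mathbb E\psi''(\xi_1)+\frac{a^2}2\mathbb E[(\xi_1^2-1)\psi''(\xi_1)]+\operatorname{Rem}(h).$$

By uniform integrability, $\operatorname{Rem}(h)/|h|^2\to0$ as $h\to0$, uniformly in the dimension. By (7) with $g_0=\pm e_j$, and (9), the left side has modulus at most $4|h|/\sqrt n+o(1)$.

First use $\psi_0(x)=1-e^{-x^2/2}$, for which $\mathbb E[\xi_1\psi_0'(\xi_1)]>0$. This gives

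$$|a|\le c_4\big(|h|^2+|h|/\sqrt n\big)+o(1),$$

with $c_4$ depending only on $\mu$.

Because $\mu$ is singular, there are intervals $I$ with $\mu(I)/|I|$ arbitrarily large. Choose a smooth, compactly supported $f$ with $|f|\le1$, with $f'\ge1/|I|$ on $I$, and with $f'\ge-1$ everywhere. Its primitive $\psi_1$ is a test function, and

$$B:=\mathbb E\psi_1''(\xi_1)\ge\mu(I)/|I|-1.$$

Fix $\psi_1$ with $B$ large. Then choose $\tau_0$ so small that the $a^2$ term has modulus at most $|a|$ and $|\operatorname{Rem}(h)|\le|h|^2$. Since $|\mathbb E[\xi_1\psi_1'(\xi_1)]|\le1$, the expansion gives

$$\tfrac B2|h|^2\le2|a|+|h|^2+4|h|/\sqrt n+o(1).$$

Substituting the bound on $a$,

$$\big(B/2-2c_4-1\big)|h|^2\le(2c_4+4)|h|/\sqrt n+o(1).$$

For large enough $B$, this yields $|g_x|\le|h|\le\eta/\sqrt n$. □

### A.5 Proofs of Theorems 3 and 1

*Proof of Theorem 3.* Take $\mathcal T$ from Lemma 4. Using independent randomness, draw $\tilde U$ from the conditional law of $U$ given $(X,\mathcal T)$, and set $\tilde A=[X\ \tilde U]$. Then $\tilde A$ has the law of $A$, the statistics $\mathcal T(\tilde A)$ and $\mathcal T(A)$ agree, and $(A,\tilde A)$ is independent of $(\beta,w)$. By Lemma 4, the firm can make a draw from $D$ that equals this one w.h.p.

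Let $\hat\beta$ be the first $K$ entries of $\tilde A^+y$. By (F2), for some $c>0$ the event $\mathcal A=\{\mathrm{sv}_1(\tilde A)\ge c\}$ holds w.h.p. Let $U^j$ be column $j$ of $U$, and put $g^j=\tilde A^+U^j$. On $\mathcal A$,

$$\hat\beta-\beta_x=\sum_{j=1}^M\beta_{u,j}\,g^j_x+\epsilon(\tilde A^+w)_x.$$

By independence, on $\mathcal A$,

$$\mathbb E\big[|\hat\beta-\beta_x|^2\mid A,\tilde A\big]\le\lambda_+\sum_j|g^j_x|^2+\epsilon^2Z/c^2.\tag{10}$$

On this event $|g^j|^2\le|U^j|^2/c^2$, and these bounds are uniformly integrable.

We apply Lemma 6 with $\Xi=\sqrt Z\tilde A$ and $v=\sqrt ZU^j$. When $\epsilon=0$, the column spaces agree, so $\Xi g^j=v$.

Under (b), the residuals $U^j-\tilde Ag^j$ lie in $\mathcal T^\perp\cap(\operatorname{col}\tilde A)^\perp$, which w.h.p. has dimension $o(Z)$. Their total squared length is thus at most the sum of the $o(Z)$ largest eigenvalues of $A'A$. That sum is $o(Z)$ in probability. Indeed, by (F1) and the law of large numbers, both the spectral distribution and its mean converge to those of the limiting law. So for fixed $r$, the expected fraction of columns with $|\Xi g^j-v|>r\sqrt N$ tends to zero.

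Lemma 6 and (10) now give

$$\limsup_Z\frac{\mathbb E[|\hat\beta-\beta_x|^2;\mathcal A]}Z\le\begin{cases}\lambda_+\eta^2&\text{under (a) or (b)},\\ \lambda_+\eta^2/n&\text{if }\mu\text{ is thin},\ \epsilon=0,\ n\ge n_0(\mu,\eta).\end{cases}$$

Project $\hat\beta$ onto the ball of radius $\sqrt{2\lambda_+Z}$. This ball contains $\beta_x$ w.h.p., and in that case projection does not increase the error. The projected squared error, divided by $Z$, is bounded in $L^2$. All events of vanishing probability therefore contribute $o(Z)$, including failure to recover $\mathcal T$.

The posterior mean does at least as well as this randomized estimator. Since $\eta$ is arbitrary, the bounds in the theorem follow, and (2) gives the value. □

*Proof of Theorem 1.* Part 1 follows from Theorem 2, and part 2 from Theorem 3(a).

For part 3, scale to $\sigma=1$. Equation (4) gives

$$S-v=\frac{S(1-v)}{n+1-v},$$

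so $n\,(S-V(n,S))\to S(1-S)>0$ as $n\to\infty$. For thin $\mu$, equation (2) and the last statement of Theorem 3 give

$$n\Big(S-\liminf_Z\mathbb E\,\mathrm{VoI}(D)\Big)\to0.$$

The strict inequality follows for all large $n$. □
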